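\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dir}{dir}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{Overcomplete Bounded Simplex-Structured Matrix Factorization:
Identifiability with Exponentially Many Basis Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded simplex-structured matrix factorization (BSSMF) writes a matrix with $m$ rows as $X=WH$, where the $r$ columns of $W$ lie in a given box and $H$ is column stochastic. Its identifiability has been established for $r=\rank(X)\le m$, a restriction inherited from nonnegative matrix factorization. In this paper, we ask how many basis vectors BSSMF can identify from $m$ rows. We first give the exact answer for data lying strictly inside the box: it is $2^m-1$. Then we show that exponential sizes are typical. Let $W$ be random with a fixed positive fraction of entries at the bounds, and let each data point mix $s\lesssim\sqrt{\min(m,r)}$ random columns of $W$. Given enough data points, BSSMF is identifiable for $r\le\exp(cm/s)$, and it is not for $r\ge\exp(Cm/s)$. No sparsity constraint or regularizer is involved. Finally, we determine, up to logarithmic factors, how much $r$ can be overestimated before some solution no longer contains the true basis vectors in its convex hull: the margin is $\min(m,r/s)$.
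\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onstrained} matrix factorizations explain the columns of a data matrix $X\in\R^{m\times n}$ as combinations of $r$ basis vectors. Interpreting these vectors makes sense when the data determine them, a property called identifiability. In nonnegative matrix factorization (NMF), this requires $r\le m$. For larger $r$, the decomposition $X=IX$ can be completed with arbitrary unused basis vectors.

Vu Thanh, Gillis and Lecron~\cite{VGL} proposed a model in which the basis vectors are bounded from both sides. We recall it in its exact form. We denote by $e$ the all-ones vector, by $\Delta^r=\{h\in\R^r \mid h\ge0,\ e^\top h=1\}$ the probability simplex, and by $\conv(W)$ the convex hull of the columns of $W$.

\begin{definition}[BSSMF]
Let $a,b\in\R^m$ with $a_i<b_i$ for all $i$. A BSSMF of $X\in\R^{m\times n}$ of size $r$ for the box $[a,b]$ is a pair $(W,H)\in\R^{m\times r}\times\R^{r\times n}$ such that
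\[
X=WH,\qquad a\le W(:,k)\le b \text{ for all } k,\qquad H(:,j)\in\Delta^r \text{ for all } j.
\]
\end{definition}

The definition in~\cite{VGL} also requires $r\le\min(m,n)$, and the identifiability result~\cite[Theorem~3]{VGL} is obtained by reduction to an NMF of size $r=\rank(X)$. However, the obstruction for NMF does not carry over: the nonnegative orthant has $m$ extreme rays, whereas a box has $2^m$ vertices. We therefore allow $r>m$, call such a BSSMF overcomplete, and ask:
\begin{center}
\emph{How many basis vectors can BSSMF identify from $m$ rows?}
\end{center}

\paragraph{Outline and contribution of the paper}
Section~\ref{sec:motiv} relates this question to earlier work. In Section~\ref{sec:max}, we prove that the answer is exactly $2^m-1$ when no entry of $X$ is at a bound. In Section~\ref{sec:random}, we prove identifiability for random factors of exponential size, together with a guarantee when the size is overestimated. In Section~\ref{sec:tight}, we show that the exponent in this result is optimal up to a constant factor, and the admissible overestimation up to logarithmic factors.

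\section{Motivation of overcomplete BSSMF}\label{sec:motiv}

We discuss three reasons to study this regime.

\paragraph{More basis vectors than features}
The number of sources, or of typical profiles, need not be smaller than the number of measured features. Geometrically, one then looks for a polytope with $r$ vertices, no longer a simplex, nested between $\conv(X)$ and the box; see~\cite{GG} for nested polytopes in NMF. The uniqueness results based on the sufficiently scattered condition~\cite{HSS,VGL} and the rigidity theory of Krone and Kubjas~\cite{KK} assume $r=\rank(X)$. They use the fact that two factorizations then differ by an invertible $r\times r$ matrix, which is not available for $r>m$. The facet-based condition of Abdolali and Gillis~\cite{AG} does allow a rank-deficient $W$. It needs data points on every facet of $\conv(W)$, and gives uniqueness among the factorizations that satisfy the same condition.

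\paragraph{Identifiability without regularization}
Overcomplete models are common in dictionary learning. There, uniqueness is known among factorizations with a prescribed sparsity~\cite{AEB}, and local identifiability has been studied for the $\ell_1$ criterion~\cite{GS}. The result closest to Section~\ref{sec:random} is due to Sun and Huang~\cite{SH}, who obtain global identifiability for a criterion that combines $\ell_1$ norms and a volume term. Other results constrain one factor to be binary, with affinely independent columns~\cite{SHL}. Exact BSSMF has no objective function and no combinatorial constraint. In our results, a competing $H'$ may be dense and a competing $W'$ may be anywhere in the box.

\paragraph{Robustness to an overestimated size}
The experiments in~\cite{VGL} indicate that BSSMF tolerates a too large $r$ in matrix completion. We study a counterpart of this observation for complete and exact data. A solution with spare columns is never unique, but one can ask that every solution $W'$ still satisfy $\conv(W)\subseteq\conv(W')$. When the columns of $W$ are vertices of the box, this means that all of them appear in $W'$.

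\section{Largest identifiable size}\label{sec:max}

Since $H$ is normalized, we only allow for the permutation ambiguity.

\begin{definition}[Essential uniqueness]
A BSSMF $(W,H)$ of $X$ is essentially unique if every BSSMF of $X$ of the same size, for the same box, equals $(W\Pi,\Pi^\top H)$ for some permutation matrix $\Pi$.
\end{definition}

All boxes are equivalent by translating and scaling the rows~\cite[Lemma~2]{VGL}. In this section we use $[0,1]^m$. If the columns of $X$ are the $2^m$ vertices of the box, its BSSMF of size $2^m$ is trivially unique, and no larger size can be. The question is of interest when the data do not touch the bounds.

\begin{theorem}\label{th:max}
Let $m\ge2$. The largest $r$ for which some matrix with $m$ rows and all entries in $(0,1)$ has an essentially unique BSSMF of size $r$ for the box $[0,1]^m$ is $2^m-1$.
\end{theorem}

The construction places one basis vector on each edge of a spanning tree of the cube. The passage from first-order rigidity to global uniqueness is in the spirit of~\cite{KK}.

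\begin{proof}
If $r\ge2^m$, the vertices of $[\epsilon,1-\epsilon]^m$, repeated if necessary, give a different BSSMF for every small $\epsilon>0$. It remains to construct an example with $r=2^m-1$.

\emph{Step 1: the factor $W$.}
Let $e_i$ be the $i$th unit vector. For $v\in\{0,1\}^m$, let $v^i$ be $v$ with its $i$th entry flipped, and call $v$ even or odd according to $e^\top v$. For $v\ne0$, define
\[
\dir(v)=\begin{cases}
1 & \text{if $v$ is even},\\
\min\{i\ge2\mid v_i=1\} & \text{if $v$ is odd and } v\ne e_1,\\
2 & \text{if } v=e_1,
\end{cases}
\]
and call $v^{\dir(v)}$ the parent of $v$. Adjacent nonzero vertices have different directions, since they have different parities. The vertex $e_1$ is not a parent. From any vertex other than $e_1$, passing repeatedly to the parent decreases $v_2+\dots+v_m$ at every second step, until $0$ is reached. Hence the edges joining the nonzero vertices to their parents form a spanning tree. For a small $\theta>0$, the columns of $W$ are the $2^m-1$ points
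\[
w_v=(1-\theta)v+\theta v^{\dir(v)},\qquad v\ne0.
\]

\emph{Step 2: if $Z\subset[0,1]^m$ has at most $2^m-1$ points and $\conv(W)\subseteq\conv(Z)$, then $Z$ is the set of columns of $W$.}
Removing the points $w_v$ cuts the tree into $2^m$ disjoint stars, one around each vertex of the cube. An edge is a face of the cube. So if $w_v\notin Z$, then $Z$ has a point on each side of $w_v$ on its edge, and meets the stars of both endpoints. If this happens for $q\ge1$ edges, these edges form a forest and have at least $q+1$ endpoints. Then $|Z|\ge(2^m-1-q)+(q+1)=2^m$, a contradiction.

\emph{Step 3: the data.}
For each vertex $u\ne e_1$, define a set of $m$ columns of $W$ by
\[
S_0=\{w_{e_1},\dots,w_{e_m}\},\qquad
S_u=\{w_u\}\cup\{w_{u^l}\mid l\ne\dir(u)\}\quad\text{for } u\ne0 .
\]
None of these $u^l$ is zero, because $\dir(e_i)=i$ for $i\ge2$. We use the affine coordinates $y^u_l(x)=(1-2u_l)(x_l-u_l)$, which are nonnegative on the cube. Let $u\neq0$ and $j=\dir(u)$. In these coordinates, $w_u$ is $\theta e_j$. For $l\ne j$, the point $w_{u^l}$ is $e_l+O(\theta)$, and its $j$th coordinate is zero because $\dir(u^l)\ne j$. For small $\theta$, the set $S_u$ is thus affinely independent and lies in the zero set of
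\begin{equation}\label{eq:ell}
\ell_u(x)=\sum_{l=1}^m\alpha^u_l\,y^u_l(x)-1,
\qquad \alpha^u_j=1/\theta,\quad \alpha^u_l=1+O(\theta)\text{ for } l\ne j .
\end{equation}
The same holds for $u=0$ with all $\alpha^0_l=1+O(\theta)$.

If $w_v\notin S_u$, then either $v$ differs from $u$ in at least two entries, so that $\sum_ly^u_l(w_v)\ge2-\theta$, or $v$ is the parent of $u$, so that $y^u_j(w_v)\ge1-\theta$. In both cases $\ell_u(w_v)>0$ for small $\theta$. Therefore every point of $\conv(S_u)$ has a unique representation as a convex combination of the columns of $W$.

Each $y^u_l$ is positive at some point of $S_u$ and smaller than one at some point of $S_u$. Hence the centroid $\bar w_u$ of $S_u$ lies in $(0,1)^m$. For $\epsilon\in(0,1)$, let $X_\epsilon$ have the columns
\[
x_{u,v}=(1-\epsilon)w_v+\epsilon\bar w_u\in(0,1)^m,\qquad u\ne e_1,\quad w_v\in S_u .
\]
There is exactly one column stochastic $H$ with $X_\epsilon=WH$.

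\emph{Step 4: uniqueness for small $\epsilon$.}
Suppose that, along a sequence $\epsilon\to0$, the matrix $X_\epsilon$ has a BSSMF $(W',H')$ of size $2^m-1$ where $W'$ is not a column permutation of $W$. We pass to subsequences as needed. By compactness and Step~2, we may reorder the columns so that $W'\to W$. We may also assume that $H'$ converges and that $(W'-W)/\|W'-W\|_F$ converges to a nonzero matrix with columns $d_v$.

Let $\pi$ be the column of $H'$ corresponding to $x_{u,v}$. Its limit represents $w_v$, so it is the unit vector indexed by $v$. Since $\ell_u\ge0$ on the columns of $W$,
\[
0=\ell_u(x_{u,v})=\sum_{v'}\pi_{v'}\ell_u(w'_{v'})\ge\sum_{v'}\pi_{v'}\nabla\ell_u^\top(w'_{v'}-w_{v'}).
\]
Dividing by $\|W'-W\|_F$ and taking the limit gives
\begin{equation}\label{eq:first}
\nabla\ell_u^\top d_v\le0\qquad\text{whenever } w_v\in S_u .
\end{equation}
Fix $v\ne0$, let $i=\dir(v)$, let $u=v^i$ be the parent, and put $\xi_l=(1-2v_l)d_v(l)$. For $l\ne i$, the entry $w_v(l)$ is at a bound, so $\xi_l\ge0$. We have $w_v\in S_u$, and \eqref{eq:first} reads
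\begin{equation}\label{eq:parent}
-\alpha^u_i\xi_i+\sum_{l\ne i}\alpha^u_l\xi_l\le0 .
\end{equation}
If $v\ne e_1$, then $w_v\in S_v$ gives $\sum_l\alpha^v_l\xi_l\le0$, so $\xi_i\le0$. All terms in~\eqref{eq:parent} are then nonnegative, and $\xi=0$.

If $v=e_1$, then $i=2$ and $\alpha_1^u=1/\theta$, while $w_v\in S_0$ gives $-\alpha^0_1\xi_1+\sum_{l\ge2}\alpha^0_l\xi_l\le0$. Divide this inequality by $\alpha^0_2$, divide \eqref{eq:parent} by $\alpha^u_2$, and add. The variable $\xi_2$ cancels, and the other coefficients are positive for small $\theta$. So $\xi_l=0$ for $l\neq 2$, and the two inequalities then give $\xi_2=0$.

Thus $d_v=0$ for all $v$, a contradiction.
\end{proof}

\begin{example}
For $m=2$, the construction gives
\[
W=\begin{pmatrix}1&1-\theta&0\\ \theta&1&1-\theta\end{pmatrix},
\]
with two data points on each side of this triangle. For $m=3$, it gives a positive $3\times21$ matrix with an essentially unique BSSMF of size $7$. Both bounds are needed: without the upper bound, any data fit in a simplex with $m+1$ vertices.
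\end{example}

\section{Identifiability with random factors}\label{sec:random}

The factors in Theorem~\ref{th:max} are carefully designed. We now show that exponential sizes also occur for random factors. From here on, the box is $Q=[-1,1]^m$. We write $w_k=W(:,k)$ and $\|y\|=\|y\|_2/\sqrt m$, so that $\|z\|\le1$ on $Q$.

\subsection{Model and main result}

\begin{definition}[Random model]\label{def:model}
Fix $p\in(0,1]$ and $\kappa\ge1$, and let $2\le s\le r$. The entries of $W$ are independent. Each equals $1$ with probability $p/2$, equals $-1$ with probability $p/2$, and is otherwise uniform on $[-1,1]$.

The columns of $H$ are i.i.d.\ and independent of $W$. Each has the entries $h_1,\dots,h_s$ in distinct, uniformly chosen rows $k_1,\dots,k_s$, and zeros elsewhere. The vector $h\in\Delta^s$ is positive, is independent of the rows, and satisfies $\Pr(\max_jh_j\le\kappa/s)\ge1/2$.
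\end{definition}

The law of $W$ follows the synthetic experiment of~\cite{VGL}. For $h$, one may take equal weights ($\kappa=1$) or normalized independent uniform weights ($\kappa=2$).

\begin{theorem}\label{th:main}
There are $c,C>0$, depending only on $p$ and $\kappa$, with the following property. Let $X=WH$ follow Definition~\ref{def:model}, and let $t\ge0$ be an integer. Assume that
\begin{equation}\label{eq:cond}
s^2\le c\min(m,r),\qquad s\log r\le cm,\qquad t\le c\min\Big(\frac rs,\frac m{\log s}\Big),
\end{equation}
and that $n\ge C(1+t/s)\,r\,m^2\log^2r$. Then, with probability at least $1-C\exp(-cm)$:
\begin{itemize}
\item[(a)] Every BSSMF $(W',H')$ of $X$ of size at most $r+t$ satisfies $\conv(W)\subseteq\conv(W')$. If $p=1$, every column of $W$ is a column of $W'$.
\item[(b)] The matrix $X$ has no BSSMF of size less than $r$, and $(W,H)$ is essentially unique.
\end{itemize}
\end{theorem}

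\begin{remark}
Pure data points are not needed: with equal weights, no entry of $H$ exceeds $1/s$. Entries of $X$ at the bounds are not needed either. An entry is at a bound with probability $2(p/2)^s$, so typically none is when $s\ge2\log_2(mn)$. This is compatible with~\eqref{eq:cond} for $\log r$ up to a small multiple of $\sqrt m$.
\end{remark}

The proof occupies the rest of this section. We show that any fixed wrong set of basis vectors misses a random data point with a sizeable probability, and then make this uniform over all such sets. Throughout, \eqref{eq:cond} holds and $c$ is chosen last, small enough in terms of $p$ and $\kappa$. Note that $r\ge1/c$. We use four standard results, in which $C_0$ is an absolute constant.
\begin{itemize}
\item[(F1)] An $m\times j$ matrix with independent centered entries in $[-1,1]$ has spectral norm at most $C_0(\sqrt m+\sqrt j+\lambda)$ with probability at least $1-2\exp(-\lambda^2)$, for any $\lambda>0$~\cite[Theorem~4.4.5]{Ver}.
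\item[(F2)] Let $W\in\R^{m\times r}$ have i.i.d.\ centered entries in $[-1,1]$ of variance at least $1/3$, with $r\ge2s$ and $m\ge C_0s\log r$. With probability at least $1-2\exp(-m/C_0)$, every $g\in\R^r$ with at most $s$ nonzero entries is the unique minimizer of $\|g'\|_1$ subject to $Wg'=Wg$~\cite[Theorems~6.9 and~9.2]{FR}.
\item[(F3)] Consider a semialgebraic family of sets of VC dimension at most $D$, and $\epsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$, an i.i.d.\ sample of size at least $C_0\epsilon^{-1}(D\log(2/\epsilon)+\log(2/\zeta))$ meets every member of probability at least $\epsilon$~\cite{BEHW}.
\item[(F4)] Any $P$ real polynomials of degree at most $D$ in $N\ge2$ variables have at most $(50DP)^N$ sign patterns~\cite[Theorem~6.2.1]{Mat}.
\end{itemize}

\subsection{Properties of the random factors}

Let $\tilde w_k$ be obtained from $w_k$ by setting to zero the entries that are not $\pm1$. Let $m_k$ be the number of remaining entries, and define
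\[
f_k(y)=\tilde w_k^\top y/m_k .
\]
This linear form attains its maximum over $Q$ at $w_k$. Put $\eta=p^2/8$ and $\epsilon_0=\eta/32$.

\begin{lemma}\label{lem:W}
There is $K=K(p)\ge1$ such that the following holds with probability at least $1-C\exp(-cm)$.
\begin{itemize}
\item[(P1)] For all $k$, we have $f_k(w_k)=1$, $|f_k|\le1$ on $Q$, and $|f_k(w_l)|\le\epsilon_0$ for $l\ne k$.
\item[(P2)] No $z\in Q$ satisfies $f_k(z)>1-2\eta$ for two different indices $k$.
\item[(P3)] For every set $T$ of $j\ge1$ indices and every $y\in\R^m$,
\[
\sum_{k\in T}f_k(y)^2\le K^2\Big(1+\frac{j\log(3r/j)}m\Big)\|y\|^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
By Hoeffding's inequality and a union bound, which is possible as $\log r\le cm$, the following holds for all $k\ne l$ with the stated probability: $m_k\ge pm/2$, $|f_k(w_l)|\le\epsilon_0$, and $\tilde w_k(i)=-\tilde w_l(i)\ne0$ for at least $p^2m/4$ rows $i$. This gives (P1). For $z\in Q$, each such row contributes at least $2/m$ to $(1-f_k(z))+(1-f_l(z))$, and the other rows contribute nonnegative amounts. This sum is thus at least $4\eta$, which gives (P2).

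For (P3), apply (F1) to the matrix $(\tilde w_k)_{k\in T}$ with $\lambda^2=m+2j\log(3r/j)$, and use $m_k\ge pm/2$. There are at most $(3r/j)^j$ sets of size $j$, so the total failure probability is at most $2\exp(-m)\sum_{j\ge1}3^{-j}$.
\end{proof}

We now fix a matrix $W$ satisfying (P1)--(P3). Taking $j=r$ in (P3) shows that, for a uniform index $k$ and a fixed $y$,
\begin{equation}\label{eq:mean}
s\,\E|f_k(y)|\le2K\sqrt c\,\|y\| .
\end{equation}
Given a tuple of indices $(k_j)$, we write
\[
F(y)=\sum_j|f_{k_j}(y)|,\qquad F'(y)=F(y)-\max_j|f_{k_j}(y)| .
\]
Controlling such sums of correlations is a familiar device in sparse recovery; see Tropp~\cite{Tro}. Here $y$ will range over the columns of an arbitrary competing factor.

\begin{lemma}\label{lem:noise}
Let $\epsilon\in(0,1)$, let $L=L(\epsilon)=(36K/\epsilon)^2$, and let $c$ be small enough in terms of $\epsilon$ and $K$. For a tuple of at most $s$ independent uniform indices and any fixed $y$ with $\|y\|\le1$,
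\[
\Pr(F(y)>\epsilon)\le2Ls/r,\qquad \Pr(F'(y)>\epsilon)\le2(Ls/r)^2 .
\]
\end{lemma}
\begin{proof}
Sort the indices by decreasing $|f_k(y)|$, and let $J_j$ be the rank of $k_j$. The ranks are independent and uniform on $\{1,\dots,r\}$, with $\E J_j^{-1/2}\le2/\sqrt r$. By (P3),
\[
|f_{k_j}(y)|\le KJ_j^{-1/2}+K\sqrt{\log(3r/J_j)/m}.
\]
Each of the next three statements fails with probability at most $r^{-3}$.

First, $\sum_j\log(3r/J_j)\le3s+6\log r$. This follows from Markov's inequality, since $\E(3r/J_j)^{1/2}\le2\sqrt3<\exp(3/2)$. By Cauchy--Schwarz, the second terms above then sum to at most $3K\sqrt c\le\epsilon/3$.

Second, the terms $KJ_j^{-1/2}$ with $J_j>r^{1/4}$ sum to at most $\epsilon/3$. Indeed, the variables $Y_j=r^{1/8}J_j^{-1/2}\mathbf 1[J_j>r^{1/4}]$ lie in $[0,1]$, so $\E\exp(\sum_jY_j)\le\exp(2\sum_j\E Y_j)\le\exp(4\sqrt c\,r^{1/8})$. The failure probability is at most $\exp(-r^{1/8}(\epsilon/(3K)-4\sqrt c))$, which is at most $r^{-3}$ for small $c$.

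Third, fewer than $12$ ranks are at most $r^{1/4}$, because $(sr^{-3/4})^{12}\le r^{-3}$. The terms $KJ_j^{-1/2}$ with $L<J_j\le r^{1/4}$ then sum to at most $12K/\sqrt L=\epsilon/3$.

When all three hold, the positions with $J_j>L$ contribute at most $\epsilon$ to $F(y)$. At least one rank is at most $L$ with probability at most $Ls/r$, and at least two are with probability at most $(Ls/r)^2$. Both quantities exceed $3r^{-3}$, which concludes the proof.
\end{proof}

Errors in different basis vectors might cancel in a mixture. The next lemma shows that, with constant probability, they do not. It makes no moment assumption, which matters because these errors can have very different magnitudes.

\begin{lemma}\label{lem:anti}
Let $h\in\Delta^s$ with $\max_jh_j\le\kappa/s$. Let $Y_1,\dots,Y_s$ be i.i.d.\ and finitely supported in a normed space, with $\Pr(Y_1\ne0)=\alpha$. Let $G$ be the event that $\|\sum_jh_jY_j\|\ge\max_j\|Y_j\|/(16s)$. Then
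\[
\Pr(G)\ge\frac1{8\kappa},\qquad
\Pr\Big(G\text{ and }\sum_jh_jY_j\ne0\Big)\ge\frac{1-(1-\alpha)^{2s}}{8\kappa}.
\]
\end{lemma}
\begin{proof}
Draw $2s$ independent copies of $Y_1$, arrange them uniformly at random into $s$ ordered pairs, and let $Y_j$ be the first member of the $j$th pair. Condition on the $2s$ values, and let $M$ be their largest norm, attained by $v_1$. Since $M>0$ with probability $1-(1-\alpha)^{2s}$, it suffices to show that $\|\sum_jh_jY_j\|\ge M/(16s)$ with conditional probability at least $1/(8\kappa)$.

If all values are within $M/2$ of $v_1$, every convex combination of them has norm at least $M/2$. Otherwise, $\|v_1-v_2\|>M/2$ for some value $v_2$, and every value is farther than $M/4$ from $v_1$ or from $v_2$. One of these two, say $v$, is therefore farther than $M/4$ from at least $s$ of the other values.

At least $s/(2\kappa)$ positions have $h_j\ge1/(2s)$, since the other positions carry a total weight of at most $1/2$. With probability at least $1/(4\kappa)$, the value $v$ lands in the pair of such a position, with a partner farther than $M/4$ from it. Exchanging the two preserves this event and changes the sum by more than $M/(8s)$. Hence the sum has norm at least $M/(16s)$ on at least half of the event.
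\end{proof}

\subsection{What one data point imposes on a competing factor}

Let $Z\subset Q$ be a finite set, which stands for the columns of a competing factor. By (P2), the sets
\[
Z_k=\{z\in Z\mid f_k(z)>1-2\eta\}
\]
are disjoint. We measure how $Z_k$ deviates from $w_k$ by the set
\[
D_k=\conv\Big\{\frac{(z,1)}{f_k(z)}-(w_k,1)\ \Big|\ z\in Z_k\Big\}\subset\R^m\times\R ,
\]
with $D_k=\{(0,1)\}$ if $Z_k$ is empty. We use the norm $\|(d,\sigma)\|=\|d\|+|\sigma|$. Since $1-2\eta\ge3/4$, every $(d,\sigma)\in D_k$ satisfies
\[
f_k(d)=0,\qquad 0\le\sigma\le1,\qquad \|w_k+d\|\le4/3,\qquad \|(d,\sigma)\|\le3 .
\]

For $\epsilon\le\eta/16$, call $(k_1,\dots,k_s)$ \emph{$\epsilon$-clean} if $F'(z)\le\epsilon$ for all $z\in Z\cup\{w_1,\dots,w_r\}$. For $z\in Z_{k_j}\cup\{w_{k_j}\}$, the $j$th term of $F(z)$ exceeds $\epsilon$, so it must be the one dropped in $F'(z)$. Hence a clean tuple satisfies
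\begin{equation}\label{eq:off}
\sum_{i\ne j}|f_{k_i}(z)|\le\epsilon\qquad\text{for all } z\in Z_{k_j}\cup\{w_{k_j}\}.
\end{equation}
In particular, its indices are distinct, and $F(d)\le3\epsilon$ for all $(d,\sigma)\in D_{k_j}$.

\begin{lemma}\label{lem:key}
Let $A=45/\eta$. Let $(k_1,\dots,k_s)$ be $\epsilon$-clean with $\epsilon\le\eta/16$, and let $h\in\Delta^s$. If $x=\sum_jh_jw_{k_j}$ belongs to $\conv(Z)$, then there are $(d_j,\sigma_j)\in D_{k_j}$ such that $(y,\sigma)=\sum_jh_j(d_j,\sigma_j)$ satisfies
\[
\|y\|+\sigma\le A\,F(y).
\]
\end{lemma}
\begin{proof}
Write $x=\sum_{z\in Z}\pi_zz$ as a convex combination, and let $g_j=\sum_{z\in Z_{k_j}}\pi_zf_{k_j}(z)$. There is $(d_j,\sigma_j)\in D_{k_j}$, arbitrary if $g_j=0$, such that
\[
\sum_{z\in Z_{k_j}}\pi_z(z,1)=g_j\,(w_{k_j}+d_j,\,1+\sigma_j).
\]
Let $(v,\tau)$ be the sum of $\pi_z(z,1)$ over the remaining points of $Z$, and let $\gamma=h-g$. Then
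\begin{equation}\label{eq:bal}
\sum_j\gamma_j(w_{k_j}+d_j)=y+v,\qquad \sum_j\gamma_j=\tau+\sum_jg_j\sigma_j .
\end{equation}
By~\eqref{eq:off}, the matrix with entries $f_{k_i}(w_{k_j}+d_j)$ has a unit diagonal, and the off-diagonal part of each column has $\ell_1$ norm at most $2\epsilon$. Each remaining point $z$ has $f_{k_i}(z)\le1-2\eta$ for all $i$. By cleanness, it satisfies $\sum_if_{k_i}(z)\le1-\eta$ and $F(z)\le2$.

Apply $f_{k_1},\dots,f_{k_s}$ to the first equation in~\eqref{eq:bal}. Taking the $\ell_1$ norm of the result gives $(1-2\epsilon)\|\gamma\|_1\le F(y)+2\tau$, so
\[
\|\gamma\|_1\le2F(y)+4\tau .
\]
Summing its entries instead, and using the second equation, gives
\[
\tau+\sum_jg_j\sigma_j-2\epsilon\|\gamma\|_1\le F(y)+(1-\eta)\tau .
\]
As $8\epsilon\le\eta/2$, these two inequalities imply $\eta\tau/2+\sum_jg_j\sigma_j\le2F(y)$. Thus $\tau\le4F(y)/\eta$ and $\|\gamma\|_1\le17F(y)/\eta$. Finally,
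\[
\sigma\le\sum_jg_j\sigma_j+\|\gamma\|_1\le18F(y)/\eta,\qquad
\|y\|\le\tfrac43\|\gamma\|_1+\tau\le27F(y)/\eta . \qedhere
\]
\end{proof}

By~\eqref{eq:mean}, $F(y)$ is usually much smaller than $\|y\|$, so the conclusion of Lemma~\ref{lem:key} is hard to satisfy unless the deviations vanish. The next subsection makes this precise.

\subsection{A wrong factor misses many data points}

\begin{lemma}\label{lem:detect}
There is $c_1=c_1(p,\kappa)\in(0,1)$ with the following property. Let $Z\subset Q$ satisfy $|Z|\le r+t$ and $\conv(W)\not\subseteq\conv(Z)$, and let $q$ be the number of columns of $W$ that are not in $Z$. Then a random data point $x$ satisfies
\[
\Pr(x\notin\conv(Z))\ge c_1\min\Big(1,\frac{s(q+t)}{r(t+1)}\Big).
\]
\end{lemma}
\begin{proof}
At the cost of a factor $1/2$, we fix weights with $0<h_j\le\kappa/s$. We draw $k_1,\dots,k_s$ independently. The events constructed below contain only tuples of distinct indices, so conditioning on distinctness can only increase their probabilities.

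Call an index $k$ \emph{exact} if $Z_k=\{w_k\}$, \emph{crowded} if $|Z_k|\ge2$, and \emph{faulty} otherwise. The faulty indices include the \emph{empty} ones, for which $Z_k=\emptyset$. Let $n_c$, $n_f$ and $n_e$ be the numbers of crowded, faulty and empty indices. Since the sets $Z_k$ are disjoint,
\begin{equation}\label{eq:count}
n_c\le n_e+t\le n_f+t,\qquad q\le n_f+n_c\le2n_f+t .
\end{equation}
Hence $q+t\le2(t+1)\max(n_f,1)$, and it suffices to bound the probability from below by a constant times $\min(1,s\max(n_f,1)/r)$.

At most $q+t$ points of $Z$ are not columns of $W$; we call them \emph{new}. If $k$ is not crowded, $D_k$ is a single point $\delta_k$, which is nonzero exactly when $k$ is faulty. For crowded $k$, we set $\delta_k=0$. We write $F_{-j}$ and $F'_{-j}$ for $F$ and $F'$ computed without position $j$. Let $L_0=L(\epsilon_0)$ and $c_0=1/(100L_0)$.

\medskip
\emph{Case 1: $1\le n_f\le c_0r/s$.}
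Fix a position $j$ and a faulty index $k$, write $\delta_k=(d,\sigma)$, and condition on $k_j=k$. Consider three events.
\begin{itemize}
\item[(i)] The other indices are exact. By~\eqref{eq:count}, this fails with probability at most $2c_0+c$.
\item[(ii)] We have $F'_{-j}(w_l)\le\epsilon_0$ for all $l\neq k$, and $F_{-j}(z)\le\epsilon_0$ for $z=w_k$ and for all new $z$. By Lemma~\ref{lem:noise}, this fails with probability at most $2L_0^2s^2/r+2L_0s(q+t+1)/r\le2L_0^2c+2L_0(2c_0+3c)$.
\item[(iii)] We have $F_{-j}(d)\le\|d\|/(2A)$. By~\eqref{eq:mean}, this fails with probability at most $4AK\sqrt c$.
\end{itemize}
For small $c$, all three hold with probability at least $1/2$. By (ii) and (P1), the tuple is then $2\epsilon_0$-clean. If $x\in\conv(Z)$, then Lemma~\ref{lem:key}, (i), (iii) and $f_k(d)=0$ give $\|d\|+\sigma\le AF(d)\le\|d\|/2$. This contradicts $\delta_k\ne0$. By (i), the events obtained for different pairs $(j,k)$ are disjoint. Hence $\Pr(x\notin\conv(Z))\ge sn_f/(2r)$.

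\medskip
\emph{Case 2: $n_f>c_0r/s$.}
Let $\epsilon_1=1/(20000\kappa^2A)$, and define
\[
(y^\circ,\sigma^\circ)=\sum_jh_j\delta_{k_j},\qquad
B=\|y^\circ\|+\sigma^\circ,\qquad
V=\sum_{j:\,k_j\text{ crowded}}h_j .
\]
Let $y^{(i)}$ be the sum $y^\circ$ without its $i$th term. It is independent of $k_i$, and $f_{k_i}(y^\circ)=f_{k_i}(y^{(i)})$. Let $E$ be the event that the tuple is $\epsilon_1$-clean and that $\sum_i|f_{k_i}(y^{(i)})|/\|y^{(i)}\|\le\epsilon_1$, where $0/0=0$. By Lemma~\ref{lem:noise}, applied to at most $3r$ points, and by~\eqref{eq:mean},
\begin{equation}\label{eq:E}
1-\Pr(E)\le6L(\epsilon_1)^2c+2K\sqrt c/\epsilon_1 .
\end{equation}
Let $G$ be the event that $B\ge\max_j\|\delta_{k_j}\|/(16s)$. On $E\cap G$, we have $F(y^\circ)\le\epsilon_1\max_i\|y^{(i)}\|\le17\kappa\epsilon_1B$.

Suppose that $E\cap G$ holds and that $x\in\conv(Z)$. The pair $(y,\sigma)$ of Lemma~\ref{lem:key} differs from $(y^\circ,\sigma^\circ)$ only through the crowded indices. Hence
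\[
F(y)\le17\kappa\epsilon_1B+3\epsilon_1V,\qquad B\le AF(y)+3V,\qquad\sigma^\circ\le\sigma\le AF(y).
\]
The first two inequalities give $B\le B/2+4V$, and then the third gives $\sigma^\circ\le139\kappa A\epsilon_1V$. Therefore
\begin{equation}\label{eq:BV}
B\le8V\qquad\text{and}\qquad\sigma^\circ\le V/(140\kappa).
\end{equation}
By~\eqref{eq:E}, it remains to show that $G$ holds while \eqref{eq:BV} fails, with a probability bounded from below independently of $c$. Let $\mu=n_c/r$, and note that $\mu\le(r+t)/(2r)\le3/4$.

Suppose first that $\mu s\le256\kappa^2$. Then $V=0$ with probability $(1-\mu)^s\ge\exp(-512\kappa^2)$. Given $V=0$, the indices are independent and uniform among those that are not crowded, and each is faulty with probability more than $c_0/s$. By Lemma~\ref{lem:anti}, $G$ and $B>0$ hold with conditional probability at least $(1-\exp(-2c_0))/(8\kappa)$. The first inequality in~\eqref{eq:BV} then fails.

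Suppose now that $\mu s>256\kappa^2$. By~\eqref{eq:count}, $\nu=n_e/r\ge\mu-t/r\ge\mu/2$. The total weight of the positions with an empty index is at most $\sigma^\circ$. It has mean $\nu$ and variance at most $\kappa\nu/s$. By Chebyshev's inequality, $\Pr(\sigma^\circ<\mu/4)\le4\kappa/(\nu s)\le1/(32\kappa)$. By Markov's inequality, $\Pr(V>32\kappa\mu)\le1/(32\kappa)$. By Lemma~\ref{lem:anti}, the events $G$, $\sigma^\circ\ge\mu/4$ and $V\le32\kappa\mu$ thus hold together with probability at least $1/(16\kappa)$. The second inequality in~\eqref{eq:BV} then fails.

\medskip
\emph{Case 3: $n_f=0$.}
By~\eqref{eq:count}, there are at most $2t$ new points. Choose $k$ with $w_k\notin\conv(Z)$. Let $U$ be the span of $w_k$ and the new points, and let $P$ be the orthogonal projector onto $U$. Call $l$ \emph{aligned} if $|f_l(y)|>\epsilon_0\|y\|$ for some $y\in U$. The index $k$ is aligned. If $J$ indices are aligned, summing (P3) over an orthonormal basis of $U$ gives
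\[
\epsilon_0^2J\le(2t+1)K^2\Big(1+\frac{J\log(3r/J)}m\Big).
\]
For $J\ge r/(4s)$, this would imply $\epsilon_0^2\le(2t+1)K^2(4s/r+\log(12s)/m)\le27K^2c$, which is false for small $c$. So $J<r/(4s)$.

Fix $j$ and condition on $k_j=k$. By Lemma~\ref{lem:noise}, with probability at least $3/4-2L_0^2c\ge1/2$, no other index of the tuple is aligned and $F'_{-j}(w_l-Pw_l)\le\epsilon_0$ for all $l$. Assume this event. For $i\ne j$, let $\phi_i(y)=f_{k_i}(y-Py)$. These forms vanish on $U$, and $|\phi_i(w_l)-f_{k_i}(w_l)|\le\epsilon_0$ for all $l$. Hence the indices are distinct, and
\begin{equation}\label{eq:phi}
\phi_i(w_{k_i})\ge1-\epsilon_0,\qquad
\sum_{i'\ne i,j}|\phi_{i'}(w_{k_i})|\le\epsilon_0,\qquad
\sum_{i\ne j}|\phi_i(w_l)|\le3\epsilon_0\ \text{ for } l\notin\{k_1,\dots,k_s\}.
\end{equation}
Suppose that $x\in\conv(Z)$. Split the convex combination as $x=\sum_{i\ne j}g_iw_{k_i}+v+v'$. Here $v$ collects the other columns of $W$ in $Z$, with total weight $\tau$, and $v'$ collects the new points, with total weight $\tau'$. Recall that $w_k\notin Z$. With $\gamma_i=h_i-g_i$ for $i\ne j$, we have
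\[
\sum_{i\ne j}\gamma_iw_{k_i}+h_jw_k-v'=v,\qquad \sum_{i\ne j}\gamma_i+h_j-\tau'=\tau .
\]
Applying the forms $\phi_i$ to the first equation and using~\eqref{eq:phi} gives $(1-2\epsilon_0)\|\gamma\|_1\le3\epsilon_0\tau$, so $\|\gamma\|_1\le4\epsilon_0\tau$. Applying $f_k$ and using $f_k(v')\le\tau'$ gives $h_j-\tau'\le\epsilon_0(\tau+\|\gamma\|_1)$. The second equation now yields $\tau\le6\epsilon_0\tau$. Hence $\tau=0$, $\gamma=0$, $\tau'=h_j$ and $w_k=v'/\tau'\in\conv(Z)$, a contradiction.

The events obtained for different $j$ are disjoint, because $k$ is aligned. Hence $\Pr(x\notin\conv(Z))\ge s/(2r)$.
\end{proof}

\subsection{From one competing factor to all of them}

The VC dimension estimate below is Kupavskii's argument for polytopes with few vertices~\cite{Kup}, applied with some vertices held fixed.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $W$ satisfying Lemma~\ref{lem:W} and the conclusion of (F2). For $1\le q\le r$, let $\mathcal F_q$ be the family of the sets $\R^m\setminus\conv(Z)$, where $Z$ consists of $r-q$ columns of $W$ and of $q+t$ arbitrary points, repetitions allowed.

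By Carath\'eodory's theorem, $x\in\conv(Z)$ if and only if $(x,1)$ is a nonnegative combination of at most $m+1$ linearly independent vectors $(z,1)$ with $z\in Z$. For a given subset of $Z$, this is decided by the signs of the Gram determinants with and without $(x,1)$, and of the numerators in Cramer's rule for the normal equations. These are at most $m+3$ polynomials of degree at most $2m+2$ in the $m(q+t)$ free coordinates. If $\mathcal F_q$ shatters $M$ points, (F4) gives
\[
2^M\le r^q\big(50(2m+2)(m+3)(2r+1)^{m+1}M\big)^{m(q+t)} .
\]
Hence the VC dimension of $\mathcal F_q$ is $O(m^2(q+t)\log r)$.

Apply (F3) to $\mathcal F_q$, with $\epsilon$ equal to the bound of Lemma~\ref{lem:detect} and $\zeta=\exp(-m)/r$. Since $\epsilon\ge c_1/r$, the required sample size is at most a constant times
\[
\max\Big(q+t,\frac{r(t+1)}s\Big)m^2\log^2r\le2\Big(1+\frac ts\Big)r\,m^2\log^2r .
\]
Take a union bound over $q$. With probability at least $1-\exp(-m)$, every $Z\subset Q$ with $|Z|\le r+t$ and $\conv(W)\not\subseteq\conv(Z)$ leaves a column of $X$ outside its convex hull. This proves the first part of (a). If $p=1$, each $w_k$ is a vertex of $Q$, so $w_k\in\conv(W')$ forces it to be a column of $W'$.

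For (b), let $(W',H')$ have size at most $r$. By (a) and (P1), for each $k$ some column $z_k$ of $W'$ has $f_k(z_k)=1$. By (P2), these columns are distinct, so the size is $r$, and $f_k(z_l)<1$ for $l\ne k$. Then $w_k\in\conv(W')$ gives $w_k=z_k$. After reordering, $W'=W$. All columns of $H$ and $H'$ have $\ell_1$ norm one, so $H'=H$ by (F2).
\end{proof}

\section{Tightness of the conditions}\label{sec:tight}

\subsection{Number of basis vectors}

The condition $s\log r\le cm$ can only be improved by a constant factor. The proof uses the halfspace method of Dyer, F\"uredi and McDiarmid for random polytopes in the cube~\cite{DFM}.

\begin{theorem}\label{th:conv}
There is $C=C(p)$ such that, if $2\le s\le\sqrt m$ and $s\log r\ge Cm$, the BSSMF of Definition~\ref{def:model} is not essentially unique with probability at least $1-5/m$, for any $n\ge1$.
\end{theorem}
\begin{proof}
Let $x$ be the average of the $s$ basis vectors used by the first data point. We show that $x$ is in the convex hull of the other $r-s$ basis vectors. Since the weights are positive, the first column of $H$ can then be modified in infinitely many ways.

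We have $\E x_i^2\le1/s$ and $\E x_i^4\le3/s^2$, so $\|x\|_2^2\le2m/s$ with probability at least $1-3/m$. With probability at least $1-1/m$, no entry of the $s$ vectors is at a positive distance less than $1/(sm^2)$ from $\{-1,1\}$. For every $i$, we then have $|x_i|=1$ or $1-|x_i|\ge1/(sm)^2\ge m^{-3}$. Fix $s$ vectors with these properties.

Let $\mu$ be the law of an entry of $W$. Let $\nu_i$ be the mixture of $\mu$, with weight $1-|x_i|$, and of the point mass at the sign of $x_i$, with weight $|x_i|$. The product $\nu$ of the $\nu_i$ has mean $x$. Its density with respect to $\mu^{\otimes m}$ has second moment $\prod_i(1+x_i^2(2/p-1))\le\exp(4m/(ps))$.

The variance $v_i$ of $\nu_i$ is zero or at least $m^{-3}/3$. Its fourth central moment is thus at most $4v_i\le12m^3v_i^2$. For $y\sim\nu$ and any $u\in\R^m$, the centered variable $Y=u^\top(y-x)$ therefore satisfies $\E Y^4\le15m^3(\E Y^2)^2$. If $Y$ is not identically zero, the Cauchy--Schwarz and H\"older inequalities give
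\[
\Pr(Y\ge0)\ge\frac{(\E|Y|)^2}{4\,\E Y^2}\ge\frac{(\E Y^2)^2}{4\,\E Y^4}\ge\frac1{60m^3},
\]
and otherwise $\Pr(Y\ge0)=1$. By Cauchy--Schwarz again, every closed halfspace containing $x$ has $\mu^{\otimes m}$-measure at least $(60m^3)^{-2}\exp(-4m/(ps))$.

Halfspaces have VC dimension $m+1$, and $\log m\le m/s$. By (F3), for $C$ large, the other basis vectors meet all these halfspaces with probability at least $1-1/m$. Then $x$ cannot be separated from their convex hull, so it belongs to it.
\end{proof}

Theorem~\ref{th:conv} concerns the pair $(W,H)$. It does not exclude that $W$ alone remains determined for larger $r$.

\subsection{Overestimation and number of data points}

\begin{theorem}\label{th:over}
Let $W$ have columns in $Q$ and satisfy (P1). Let $H$ be column stochastic with $s\ge2$ nonzero entries in each column. If the integer $t\ge0$ satisfies
\[
t\ge\min\Big(m-1,\ \frac{r\log n}{s-1},\ \frac{sn}r-1,\ n-r\Big),
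\]
then $X=WH$ has a BSSMF $(W',H')$ of size at most $r+t$ with $\conv(W)\not\subseteq\conv(W')$.
\end{theorem}
\begin{proof}
If $t\ge n-r$, take $W'=X$. By (P1), $f_1<1$ on its columns, so $w_1\notin\conv(W')$.

Next, let $k$ be the index used by the fewest data points. Let $T$ be a set of other indices such that every data point using $k$ also uses an index in $T$. Replace $w_k$ by the points $w_k+\epsilon_l(w_l-w_k)$, $l\in T$, with small $\epsilon_l>0$. The new convex hull contains the data. It does not contain $w_k$, since $f_k<1$ on it. The size is $r-1+|T|$. Choosing one index per data point gives $|T|\le sn/r$. Choosing the indices greedily covers at least a fraction $(s-1)/r$ of the remaining data points at each step, which gives $|T|\le1+r\log n/(s-1)$.

Finally, let $t\ge m-1$. Define $\psi_i(y)=-w_k(i)y_i$ if $|w_k(i)|=1$, and $\psi_i(y)=y_i-4f_k(y)$ otherwise. These $m$ linear forms are independent. They are nonnegative at every $w_l-w_k$ with $l\ne k$, because $f_k(w_l-w_k)\le-1/2$. For small $\epsilon>0$, the simplex
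\[
w_k+\Big\{y\ \Big|\ \psi_i(y)\ge0\text{ for all } i,\ \sum_i\psi_i(y)=\epsilon\Big\}
\]
lies in $Q$ and meets each segment $[w_k,w_l]$ close to $w_k$. Replace $w_k$ by its $m$ vertices. As above, the new convex hull contains the data. It does not contain $w_k$, since $z\mapsto\sum_i\psi_i(z-w_k)$ is positive on it.
\end{proof}

Thus the bound on $t$ in~\eqref{eq:cond} is optimal up to a factor $O(\log s+\log n)$. Moreover, conclusion (a) of Theorem~\ref{th:main} requires $n>\max(r,rt/s)$, so its sample size is optimal up to a factor $O(m^2\log^2r)$.

\section{Conclusion}

Bounding the basis vectors from both sides allows a factorization to identify far more of them than there are features. The limit is at most $m$ for NMF, and it is exactly $2^m-1$ for BSSMF with data inside the box. For random factors with $s\lesssim\sqrt m$ components per data point, the limit is $\exp(\Theta(m/s))$. Under the conditions of Theorem~\ref{th:main}, the true basis vectors also remain in the convex hull of every solution with up to about $\min(m,r/s)$ spare columns.

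Our results concern exact factorizations, and the constants are not optimized. Questions left open include:
\begin{itemize}
\item whether Theorem~\ref{th:main} extends to $\sqrt m\ll s\ll m/\log r$,
\item the stability of overcomplete BSSMF under noise, and
\item whether the block-coordinate algorithm of~\cite{VGL} finds the unique solution in this regime.
\end{itemize}

\end{document}
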